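# Randomized steepest descent for multicriteria optimization avoids regular strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steepest descent method of Fliege and Svaiter accepts any direction that solves its subproblem up to a tolerance, and its accumulation points are Pareto critical. We strengthen this conclusion for directions drawn at random from the acceptable ones, for instance uniformly. The $m$ objectives are assumed to be twice continuously differentiable. For every starting point, almost surely, the Hessian of the Lagrangian is positive semidefinite on the kernel of the Jacobian at every accumulation point where the Jacobian has rank $m-1$ and all multipliers are positive. If the direction is also shortened by a uniform random factor, the multipliers need not be positive. Neither convexity, nor nondegeneracy of the Hessian, nor convergence of the iterates is assumed. The method uses first derivatives only, keeps the Armijo rule, and decreases every objective in every step. Examples show that the rank assumption cannot be dropped for our class of sampling rules, and that a random starting point is no substitute for random directions.

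**Key words:** Multicriteria optimization, Pareto points, steepest descent, Armijo rule, saddle points, second-order conditions

## 1 Introduction

A descent method for multicriteria optimization looks for steps that improve all objectives at once. The basic method of this kind is due to Fliege and Svaiter [5]. Their Theorem 1 states that, for continuously differentiable objectives, every accumulation point of the iterates is Pareto critical. Criticality is a first-order property. A critical point may be a saddle point, near which all objectives can still be decreased together.

Later work has strengthened this theorem in two ways. Convergence of the whole sequence is known under convexity [7], quasi-convexity [3], and local conditions of convexity or Łojasiewicz type [17]. Rates of convergence are given in [6, 15]. For general nonconvex objectives, these results still certify first-order criticality only.

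With a single objective, saddle points can be avoided by adding noise [14, 9], by choosing coordinates and step lengths at random [4], or by a random start combined with small constant steps [10]. Muşat and Boumal [12] extended the last approach to a modified Armijo rule. These are the closest results known to us, but they do not apply to the method of [5]. Additive noise destroys the descent property. The Armijo rule makes the iteration discontinuous, and the multicriteria direction is in general nonsmooth where a multiplier vanishes. In fact, a random start does not suffice even for one polynomial objective (Section 8).

In this paper, we make use of the tolerance that the method already allows in the search direction. If the direction is drawn at random within this tolerance, then almost surely a second-order necessary condition holds at every accumulation point that has a Jacobian of rank $m-1$ and positive multipliers. A random damping factor removes the assumption on the multipliers. We know of no earlier second-order result for the multicriteria method.

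The proof has two parts. Near a saddle point, a bounded number of favourable draws produces a decrease that is large in comparison with the squared criticality measure at the start. After that, no sequence of acceptable directions can lead back to a nearby critical point.

## 2 Notation

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, with Jacobian $JF$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\Pi_S$ for the projection onto a closed convex set $S$, and $K^\circ$ for the polar of a cone $K$. Put

$$f_x(v):=\max_i\nabla F_i(x)^\top v,\qquad P(x):=\operatorname{conv}\{\nabla F_1(x),\dots,\nabla F_m(x)\},\qquad \mu(x):=\operatorname{dist}(0,P(x)).$$

The function $\mu$ is continuous, and $x$ is *Pareto critical* if and only if $\mu(x)=0$. The direction subproblem of [5] is

$$\min_{v\in\mathbb R^n}\ f_x(v)+\tfrac12\|v\|^2. \tag{1}$$

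By duality, its solution is $-\Pi_{P(x)}(0)$ and its optimal value is $-\mu(x)^2/2$.

A Pareto critical point $y$ will be called *regular* if $\operatorname{rank}JF(y)=m-1$. There is then a unique *multiplier* $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $JF(y)^\top\lambda=0$, and the gradients $\nabla F_i(y)$ are affinely independent. The second-order condition at $y$ is

$$d^\top\Big(\sum_{i=1}^m\lambda_i\nabla^2F_i(y)\Big)d\ge0\quad\text{for all } d \text{ with } JF(y)d=0. \tag{2}$$

By a *strict saddle point* we always mean a regular point that violates (2).

Condition (2) is a classical necessary condition for local Pareto optimality, see [16]. Indeed, let $d$ violate it. By affine independence there is a $z$ for which the numbers $\nabla F_i(y)^\top z+d^\top\nabla^2F_i(y)d$ are all equal. Averaging with $\lambda$ shows that they are negative. Hence $F(y+sd+s^2z/2)<F(y)$ for small $s>0$.

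## 3 Drawing the search direction

Fix a tolerance $\sigma\in\,]0,1[$ and put $\delta:=\sqrt{1-\sigma}$. The directions accepted in [5] at a noncritical point $x$ form the convex set

$$W(x):=\{w \mid f_x(w)+\tfrac12\|w\|^2\le-\tfrac\sigma2\mu(x)^2\},$$

which has nonempty interior. For $p\in\mathbb R^n$ define the *tilted direction*

$$w(x,p):=p-\Pi_{P(x)}(p).$$

It minimizes $f_x(v)+\frac12\|v-p\|^2$, so it is found by solving a problem of the same type as (1).

**Lemma 1.** *Every $w\in W(x)$ satisfies $\|w\|\le2\mu(x)$. If $\|p\|\le\delta\mu(x)$, then $w(x,p)\in W(x)$.*

*Proof:* The first claim follows from $\frac12\|w\|^2\le-f_x(w)\le\mu(x)\|w\|$. For the second, let $b:=\Pi_{P(x)}(p)$ and $w:=p-b$. The characterization of the projection gives $f_x(w)=b^\top w$. Therefore

$$f_x(w)+\tfrac12\|w\|^2=\tfrac12\|p\|^2-\tfrac12\|b\|^2\le\tfrac12(\delta^2-1)\mu(x)^2.\qquad\square$$

A *sampling rule* assigns to each noncritical $x$, measurably, a probability distribution on $W(x)$. We call it *exploring* if for every $\eta\in\,]0,1]$ there is a $\pi(\eta)>0$, independent of $x$, such that the sampled direction $w$ satisfies

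$$\operatorname{Prob}\big(\|w-w(x,p)\|\le\eta\mu(x)\big)\ge\pi(\eta)\quad\text{whenever }\|p\|\le\delta\mu(x). \tag{3}$$

Here are two such rules.

- *The uniform rule* draws $w$ uniformly from $W(x)$. Shrinking $W(x)$ towards $w(x,p)$ by the factor $\eta/4$ shows that (3) holds with $\pi(\eta)=(\eta/4)^n$.
- *The tilting rule* draws $p$ uniformly from the ball $\|p\|\le\delta\mu(x)$ and returns $w(x,p)$. Since $w(x,\cdot)$ is nonexpansive, (3) holds with $\pi(\eta)=(\eta/2)^n$.

## 4 The complete algorithm

**Algorithm 1.**

1. Choose $\beta,\sigma\in\,]0,1[$, an exploring sampling rule, and $x^{(0)}\in\mathbb R^n$. Set $k:=0$.
2. Stop if $\mu(x^{(k)})=0$.
3. Draw $w^{(k)}\in W(x^{(k)})$ by the sampling rule. In the *plain version* set $\tau_k:=1$. In the *damped version* draw $\tau_k$ independently and uniformly from $]0,1]$. Put $v^{(k)}:=\tau_kw^{(k)}$.
4. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
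$$F(x^{(k)}+tv^{(k)})\le F(x^{(k)})+\beta tJF(x^{(k)})v^{(k)}.$$
5. Put $x^{(k+1)}:=x^{(k)}+t_kv^{(k)}$, increase $k$ by one, and return to Step 2.

The draws depend on the past only through $x^{(k)}$, so the iterates form a Markov chain. The plain version is an instance of Algorithm 1 of [5]. We abbreviate

$$\mu_k:=\mu(x^{(k)}),\qquad h_k:=t_k\tau_k,\qquad \ell_k:=\|x^{(k+1)}-x^{(k)}\|.$$

**Lemma 2.** *For every bounded set $B$ there is an $\bar h\in\,]0,1]$ such that, whenever Step 4 is executed with $x^{(k)}\in B$, we have $h_k\ge\min\{\tau_k,\bar h/2\}$, and $t_k=1$ if $\tau_k\le\bar h$. Moreover, every step satisfies, for all $i$,*

$$F_i(x^{(k)})-F_i(x^{(k+1)})\ge\beta\max\Big\{\frac\sigma2h_k\mu_k^2,\ \sqrt\sigma\,\mu_k\ell_k,\ \frac12\ell_k^2\Big\}. \tag{4}$$

*Proof:* By Lemma 1, all trial points issued from $B$ lie in one ball containing $B$. Let $L\ge1$ be a Lipschitz constant of the gradients on this ball, and put $\bar h:=(1-\beta)/L$. For $x\in B$, $w\in W(x)$ and $0<h\le\bar h$, the inequality $\frac12\|w\|^2\le-\nabla F_i(x)^\top w$ gives

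$$F_i(x+hw)-F_i(x)\le(1-Lh)h\nabla F_i(x)^\top w\le\beta h\nabla F_i(x)^\top w.$$

This proves the first statement. By Step 4, each $F_i$ decreases by at least $\frac\beta2h_k(\|w^{(k)}\|^2+\sigma\mu_k^2)$. Since $\ell_k=h_k\|w^{(k)}\|$ and $h_k\le1$, this implies (4). □

## 5 A local model

In this section and the next, $y$ is a fixed regular point with multiplier $\lambda$. Define

$$a_i:=\nabla F_i(y),\qquad I:=\{i\mid\lambda_i>0\},\qquad J:=\{j\mid\lambda_j=0\},$$

$$\varphi:=\lambda^\top F,\qquad H:=\nabla^2\varphi(y),\qquad E:=\ker JF(y),\qquad K:=\{\xi\mid JF(y)\xi\le0\}.$$

The vectors $a_i$, $i\in I$, are orthogonal to $K$, and $E$ is the lineality space of $K$. The letters $C$ and $c$ denote positive constants whose values may change. The symbol $o(\cdot)$ refers to the limit in which all points involved tend to $y$.

For $x$ near $y$, affine independence gives

$$\|\nu\|\le C\|JF(x)^\top\nu\|\quad\text{whenever }\textstyle\sum_i\nu_i=0. \tag{5}$$

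Hence $\|JF(x)^\top\nu\|$ has a unique minimizer $\lambda(x)$ on the hyperplane $\sum_i\nu_i=1$. It is continuously differentiable in $x$, and $\lambda(y)=\lambda$. Put

$$b(x):=JF(x)^\top\lambda(x),\qquad g(x):=(JF(x)-JF(y))^\top\lambda(x).$$

The map $g$ is continuously differentiable, with $g(y)=0$ and derivative $H$ at $y$. Comparing $\lambda(x)$ with the coefficients of $\Pi_{P(x)}(0)$ by means of (5), we obtain

$$\|b(x)\|\le\mu(x),\qquad\lambda_j(x)\ge-C\mu(x)\quad\text{for all } j. \tag{6}$$

Finally, let $V(z):=\Pi_K(-z)$ and $\hat\mu(x):=\|V(g(x))\|$. The next lemma says that near $y$ the search directions are projections onto the fixed cone $K$, up to a small *relative* error.

**Lemma 3.** *For $x$ near $y$ and $\|p\|\le\mu(x)$,*

$$\|w(x,p)-\Pi_K(p-g(x))\|\le C\|x-y\|^{1/2}\mu(x).$$

*In particular, $\mu(x)=(1+o(1))\hat\mu(x)$.*

*Proof:* Write $B(\nu):=JF(x)^\top\nu$ and $B'(\nu):=g(x)+JF(y)^\top\nu$. Then

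$$B(\nu)-B'(\nu)=(JF(x)-JF(y))^\top(\nu-\lambda(x)). \tag{7}$$

Adding a multiple of $\lambda$ to $\nu$ changes neither $B'(\nu)$ nor the $\nu_j$, $j\in J$. Therefore

$$g(x)+K^\circ=\{B'(\nu)\mid\textstyle\sum_i\nu_i=1,\ \nu_j\ge0\ (j\in J)\}.$$

Let $B(\nu)$ be the projection of $p$ onto $P(x)$, with $\nu$ in the unit simplex. Let $B'(\nu')$ be its projection onto $g(x)+K^\circ$, with $\nu'$ as in the last display. Then $w(x,p)=p-B(\nu)$, and Moreau's decomposition gives $\Pi_K(p-g(x))=p-B'(\nu')$.

Since $\|p-B(\nu)\|\le2\mu(x)$, (5) and (6) yield $\|\nu-\lambda(x)\|\le C\mu(x)$. By (7),

$$\|p-B'(\nu')\|\le\|p-B'(\nu)\|\le C\mu(x).$$

As $B'(\lambda(x))=b(x)$, inequality (5) at $y$ gives $\|\nu'-\lambda(x)\|\le C\mu(x)$. Near $y$ we thus have $\nu'_i>0$ for $i\in I$, and so $B(\nu')\in P(x)$. Now add the projection inequalities

$$(p-B(\nu))^\top(B(\nu')-B(\nu))\le0,\qquad(p-B'(\nu'))^\top(B'(\nu)-B'(\nu'))\le0$$

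and use (7). The result is $\|B(\nu)-B'(\nu')\|^2\le C\|x-y\|\mu(x)^2$. The last claim is the case $p=0$. □

The following estimate is in the spirit of the error bounds of Luo and Tseng [11]. It rests on Hoffman's theorem [8]: the distance of a point from the solution set of a fixed solvable system of linear inequalities is at most a constant times the largest violation.

**Lemma 4.** *There is a constant $C_0$ such that, for all $\xi\in K$ and all $g_0=-\sum_{j\in J}\kappa_ja_j$ with $\kappa\ge0$,*

$$g_0^\top\xi+\tfrac12\xi^\top H\xi\ge-C_0\|V(g_0+H\xi)\|^2.$$

*Proof:* Put $r:=\|V(g_0+H\xi)\|=\operatorname{dist}(g_0+H\xi,-K^\circ)$. Call the nonnegative numbers $\kappa_j$ and $-a_j^\top\xi$, $j\in J$, the *slacks* of $(\kappa,\xi)$. For a selection $S$ of slacks, let $Z_S$ be the polyhedral cone of all $(\kappa^*,\xi^*)$ whose slacks in $S$ vanish and which satisfy

$$\kappa^*\ge0,\qquad\xi^*\in K,\qquad g^*:=g_0^*+H\xi^*\in-K^\circ,\qquad\text{where } g_0^*:=-\textstyle\sum_{j\in J}\kappa_j^*a_j.$$

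There are finitely many selections, so Hoffman's theorem provides one constant $M\ge2$ with the following property. If $r$ and all slacks in $S$ are at most $\vartheta$, then for some $(\kappa^*,\xi^*)\in Z_S$ we have $\|\xi-\xi^*\|\le M\vartheta$, and each slack changes by at most $M\vartheta$.

As there are at most $2m$ slacks, we can choose $\vartheta\in\{r,Mr,\dots,M^{2m}r\}$ such that none lies in $]\vartheta,M\vartheta]$. Let $S$ consist of the slacks not exceeding $\vartheta$. Then every slack of $(\kappa^*,\xi^*)$ is at most twice the corresponding slack of $(\kappa,\xi)$. Hence $2\xi-\xi^*\in K$ and $2g_0-g_0^*\in-K^\circ$. With $\zeta:=\xi-\xi^*$ we have the identity

$$2g_0^\top\xi+\xi^\top H\xi=(g^*)^\top(2\xi-\xi^*)+(2g_0-g_0^*)^\top\xi^*+2(g_0-g_0^*)^\top\zeta+\zeta^\top H\zeta.$$

The first two terms on the right are nonnegative. The last two are bounded in modulus by $C\vartheta^2\le Cr^2$. □

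**Lemma 5.** *There is a constant $C_1>0$ with the following property. For every $\varepsilon>0$ there are a constant $C_\varepsilon>0$ and a ball $U_\varepsilon$ centred at $y$ such that*

$$\varphi(\bar x)-\varphi(x)\le C_1\mu(x)^2+C_\varepsilon\mu(\bar x)^2+\varepsilon\|x-\bar x\|^2$$

*for all $\bar x,x\in U_\varepsilon$ with $F(x)\le F(\bar x)$.*

*Proof:* Let $s:=x-\bar x$, $r:=\|s\|$ and $D:=F(\bar x)-F(x)\ge0$. Then $D=-JF(y)s+o(r)$. Thus $\lambda^\top D=o(r)$, and $D_i=o(r)$ for $i\in I$.

Let $D'$ arise from $D$ by setting these components to zero. It is orthogonal to $\lambda$, so it lies in the range of $JF(y)$. Hence there is a $\xi=s+o(r)$ with $JF(y)\xi=-D'$. In particular, $\xi\in K$.

Put $\kappa_j:=\max\{\lambda_j(\bar x),0\}$ for $j\in J$, and define $g_0$ as in Lemma 4. Then $g_0^\top\xi=\sum_{j\in J}\kappa_jD_j$. Near $y$ we have $\lambda_i(\bar x)\ge\lambda_i/2$ for $i\in I$. Together with (6) and Taylor's formula, this gives

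$$\tfrac12\lambda^\top D+g_0^\top\xi-C\mu(\bar x)r\ \le\ \lambda(\bar x)^\top D\ =\ -b(\bar x)^\top s-\tfrac12\xi^\top H\xi+o(r^2).$$

By Lemma 4,

$$\tfrac12\lambda^\top D\le C_0\|V(g_0+H\xi)\|^2+C\mu(\bar x)r+o(r^2).$$

By (6), the vector $g(\bar x)=b(\bar x)-JF(y)^\top\lambda(\bar x)$ equals $g_0+O(\mu(\bar x))$ up to a vector orthogonal to $K$, which does not affect $V$. Also, $g(x)=g(\bar x)+H\xi+o(r)$. Since $V$ is nonexpansive, Lemma 3 yields

$$\|V(g_0+H\xi)\|\le2\mu(x)+C\mu(\bar x)+o(r).$$

Insert this above and apply Young's inequality to $\mu(\bar x)r$. □

## 6 Leaving a saddle point

Now let $y$ be a strict saddle point. Let $d$ minimize $d^\top Hd$ over the unit vectors of $E$, and write $d^\top Hd=-\gamma<0$.

### 6.1 Steering the model

A *control* is a piecewise constant function $u:[0,\infty[\,\to[0,\delta]$ with finitely many jumps. For a vector $\bar g$ with $\|V(\bar g)\|=1$, consider

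$$\dot\xi=v+u\rho d,\quad\xi(0)=0,\qquad\text{where } v:=V(\bar g+H\xi),\quad\rho:=\|v\|. \tag{8}$$

The right-hand side is Lipschitz in $\xi$, and

$$|\dot\rho|\le2\|H\|\rho. \tag{9}$$

In particular, $\rho$ never vanishes. The next proof uses the monotonicity of Rayleigh quotients, an idea from the logarithmic convexity method of Agmon and Nirenberg [2].

**Lemma 6.** *There are finitely many controls and constants $T_0\ge1$, $c$, $C$ such that, for every $\bar g$ with $\|V(\bar g)\|=1$, one of these controls gives*

$$\rho(t)\ge ce^{\gamma t/2}\quad\text{and}\quad\|\xi(t)\|\le C\rho(t)\qquad\text{for all }t\ge T_0.$$

*Proof: First step: a compact set of states.* A *state* is a map $\Psi(z)=\Pi_{K'}(z-\bar g)$, where $K'$ is a face of $K$ and $\|\Psi(0)\|=1$. Every face contains $E$. We consider (8) for all states, with $v:=\Psi(-H\xi)$.

The set of states is compact under locally uniform convergence. To see this, take a sequence of states $\Psi_k$, which we may assume to share one face $K'$. Write $-\bar g_k=\Psi_k(0)+\sum_j\kappa_{kj}b_j$, where the $b_j$ generate $(K')^\circ$ and $\kappa_{kj}\ge0$. Along a subsequence, $\Psi_k(0)$ converges, the $\kappa_{kj}$ tend to infinity for $j$ in some set $S$, and the other $\kappa_{kj}$ converge. Thus $g'_k:=\bar g_k+\sum_{j\in S}\kappa_{kj}b_j$ has a limit $g'$. The point $\Psi_k(z)$ minimizes

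$$\tfrac12\|\xi-z+g_k'\|^2+\sum_{j\in S}\kappa_{kj}|b_j^\top\xi|$$

over $\xi\in K'$. Comparison with the points of the face $K'':=\{\xi\in K'\mid b_j^\top\xi=0,\ j\in S\}$ shows that $\Psi_k(z)\to\Pi_{K''}(z-g')$. The convergence is locally uniform because the maps are nonexpansive.

*Second step: the motion without control.* Put $q:=v^\top Hv/\rho^2$, and consider an interval on which $u=0$. The gradient of $\frac12\|\Pi_{K'}(\cdot)\|^2$ is $\Pi_{K'}$, so $\dot\rho=-q\rho$. Firm nonexpansiveness of the projection gives $\dot v^\top Hv\le-\|\dot v\|^2$ almost everywhere. Consequently,

$$\dot\rho=-q\rho,\qquad\dot q\le-2\frac{\|\dot v\|^2}{\rho^2}+2q^2=-2\Big\|\frac{\mathrm d}{\mathrm dt}\frac v\rho\Big\|^2. \tag{10}$$

*Third step: every state can be steered to $q<-\gamma/2$.* Let $Z$ be the set of states for which this is impossible, and suppose $Z\neq\emptyset$. For a fixed control and time, $q$ depends continuously on the state, by Gronwall's lemma. Hence $Z$ is compact. Choose a state in $Z$ with the least initial value $q_*$ of $q$. Then $q_*\ge-\gamma/2$.

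By positive homogeneity, the continuation of a trajectory after time $t$ is a rescaled trajectory of the state with data $K'$ and $(\bar g+H\xi(t))/\rho(t)$. Starting from $Z$, that state again lies in $Z$. So $q\ge q_*$ along *every* controlled trajectory of the chosen state.

For $u=0$, (10) now forces $q\equiv q_*$ and $v(t)=\rho(t)v_0$, where $\rho(t)=e^{-q_*t}\le e^{\gamma t/2}$. Put $\theta(t):=\int_0^t\rho$, so that $\xi=\theta v_0$ and $\rho=1-q_*\theta$. The vector

$$\omega(t):=-\bar g-H\xi(t)-v(t)=\omega(0)-\theta(t)(Hv_0-q_*v_0)$$

lies in $(K')^\circ$ and is orthogonal to $v_0$.

Fix $T>2$. For small $\eta>0$ put $t_1:=1+\eta$, and use the control $u=\delta$ on $[1,t_1]$ and $u=0$ elsewhere. Mark the corresponding quantities by a tilde, and let $z:=\tilde\xi-\xi$. We derive two incompatible bounds for $\|z(T)\|$. The constants will not depend on $T$ or $\eta$, but $\eta$ has to be small depending on $T$.

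Describe $K'$ and $(K')^\circ$ by finitely many linear inequalities. Along $v(s)$ and $\omega(s)$ respectively, each of these is either active for all $s$ or strict for all $s>0$. For small $\eta$ it follows that

$$2\tilde v(s)-v(s)\in K',\qquad2\tilde\omega(s)-\omega(s)\in(K')^\circ\qquad(1\le s\le T).$$

Since $\tilde v^\top\tilde\omega=0$, this implies $\tilde\omega(s)^\top v_0=0$ and $\tilde v(s)^\top\omega(s)=0$. The function $t\mapsto\tilde v(s)^\top\omega(t)$ is nonpositive and affine in $\theta(t)$. It vanishes at the interior point $t=s$, so it vanishes identically. Using also $\tilde\xi\in K'$ and $d\perp(K')^\circ$, we obtain on $[1,T]$

$$\tilde v^\top(Hv_0-q_*v_0)=0,\qquad(\tilde\omega-\omega)^\top(\tilde v-v)=0,\qquad(\tilde\omega-\omega)^\top z=\tilde\omega^\top\tilde\xi\le0. \tag{11}$$

For the upper bound, note that $\|z(t_1)\|\le C\eta$ and $\|\tilde v(t_1)-v(t_1)\|\le C\eta$. By the first relation in (11),

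$$(\tilde q-q_*)\tilde\rho^2=(\tilde v-v)^\top H(\tilde v-v)-q_*\|\tilde v-v\|^2.$$

Thus $\tilde q(t_1)\le q_*+C\eta^2$, and $q_*\le\tilde q\le q_*+C\eta^2$ for all $t\ge t_1$. For these $t$, (10) and the Cauchy–Schwarz inequality give

$$\|\tilde v/\tilde\rho-v_0\|\le C\eta(1+\sqrt t),\qquad1-C\eta(1+t)\le\tilde\rho/\rho\le1+C\eta.$$

Integrating $\dot z=\tilde v-v$, we find

$$\|z(T)\|\le C\eta(1+T)^2e^{\gamma T/2}. \tag{12}$$

For the lower bound, put $Q:=-z^\top Hz$. Since $z(t_1)=\delta\rho(1)\eta d+O(\eta^2)$, we have $\|z(t_1)\|\ge c\eta$ and $Q(t_1)\ge\frac34\gamma\|z(t_1)\|^2$. On $[t_1,T]$, the relation $-Hz=\dot z+\tilde\omega-\omega$ and (11) give

$$\dot Q=2\|\dot z\|^2,\qquad0<Q\le z^\top\dot z.$$

Hence

$$\frac{\mathrm d}{\mathrm dt}\frac Q{\|z\|^2}=\frac{2\,(\|\dot z\|^2\|z\|^2-Q\,z^\top\dot z)}{\|z\|^4}\ge0.$$

So $z^\top\dot z\ge\frac34\gamma\|z\|^2$ on this interval, and $\|z(T)\|\ge c\eta e^{3\gamma T/4}$. For large $T$ this contradicts (12). Therefore $Z=\emptyset$.

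*Fourth step.* By compactness, finitely many controls suffice to reach $q<-\gamma/2$ from all states, each at a prescribed time. Switch each control off at its time, and let $T_0\ge1$ bound these times. By (10), $\dot\rho\ge\gamma\rho/2$ for $t\ge T_0$. With (9), this gives the first assertion, and also $\|\xi(t)\|\le C+2\rho(t)/\gamma\le C\rho(t)$. □

### 6.2 Steering the algorithm

For the plain version, assume from now on that $\lambda>0$. Put

$$\chi_k:=\varphi(x^{(0)})-\varphi(x^{(k)}),\qquad\hat\mu_k:=\hat\mu(x^{(k)}).$$

Observe that $\Pi_K(p-z)=V(z)+p$ for $p\in E$.

**Lemma 7.** *There is a constant $A$ with the following property. For every $R>0$ there are $N\in\mathbb N$, $\pi_0>0$ and a neighbourhood $U$ of $y$ such that, for every noncritical $x^{(0)}\in U$, with probability at least $\pi_0$ the algorithm makes $N$ steps and*

$$\chi_N\ge R\mu_0^2,\qquad\|x^{(N)}-x^{(0)}\|\le A\sqrt{\chi_N}. \tag{13}$$

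*Proof: First case: the damped version.* Let $\bar g:=g(x^{(0)})/\hat\mu_0$, and let $u$, $\xi$, $\rho$ be given by Lemma 6. Fix $T\ge T_0$ and put $h:=T/N$, with $N$ so large that $h\le\bar h$. Consider the event that, in each of the first $N$ iterations that is executed,

$$\tau_k\in[h-h^2,h],\qquad\|w^{(k)}-w(x^{(k)},u(kh)\mu_kd)\|\le h\mu_k.$$

By (3), it has probability at least $(h^2\pi(h))^N$. On this event $t_k=1$, by Lemma 2.

Put $\xi_k:=(x^{(k)}-x^{(0)})/\hat\mu_0$. As long as $\|\xi_k-\xi(kh)\|\le1$, the point $x^{(k)}$ tends to $y$ with $x^{(0)}$, and $g(x^{(k)})/\hat\mu_0=\bar g+H\xi_k+o(1)$. Lemma 3 then gives

$$\xi_{k+1}=\xi_k+h\big(V(\bar g+H\xi_k)+u(kh)\|V(\bar g+H\xi_k)\|d+O(h)+o(1)\big).$$

This is Euler's method for (8), with errors that depend on $T$ but are uniform in $\bar g$. Only finitely many controls occur, and each has finitely many jumps. By induction and the discrete Gronwall inequality,

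$$\xi_k=\xi(kh)+O(h)+o(1),\qquad\mu_k/\hat\mu_0=\rho(kh)+O(h)+o(1)\qquad(k\le N).$$

By (9), $\rho$ is bounded away from zero on $[0,T]$. So for large $N$ and small $U$, the algorithm does not stop during these steps. From (4), (9) and Lemma 6 we obtain

$$\chi_N\ge\frac{\beta\sigma}4\hat\mu_0^2\int_0^T\rho^2\ge c\hat\mu_0^2\rho(T)^2,\qquad\|x^{(N)}-x^{(0)}\|\le\hat\mu_0(\|\xi(T)\|+1)\le C\hat\mu_0\rho(T).$$

These constants $c$ and $C$ do not depend on $T$, and they determine $A$. Since $\rho(T)\ge ce^{\gamma T/2}$, we get (13) by choosing first $T$, then $N$, and then $U$.

*Second case: the plain version.* Here $K=E$, and $d^\top H\xi=-\gamma d^\top\xi$ for all $\xi\in E$. Put

$$e_k:=-d^\top g(x^{(k)})=d^\top V(g(x^{(k)}))\le\hat\mu_k,$$

and choose the sign of $d$ so that $e_0\ge0$. For fixed $N$, the first $N$ iterates tend to $y$ with $x^{(0)}$, because $\ell_k\le2\mu_k$. With probability at least $\pi(\eta)^N$, each of the first $N$ iterations that is executed satisfies $\|w^{(k)}-w(x^{(k)},\delta\mu_kd)\|\le\eta\mu_k$. For a small fixed $\eta$ and small $U$, Lemma 3 then gives, by induction,

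$$e_{k+1}-e_k=t_k\big(\gamma e_k+(\gamma\delta+O(\eta)+o(1))\hat\mu_k\big)\ge\tfrac12\gamma\delta\,t_k\hat\mu_k.$$

In particular $\hat\mu_{k+1}>0$, so the algorithm does not stop. Since $t_k\ge\bar h/2$ and $\hat\mu_k\ge e_k$, we have

$$\hat\mu_{N-1}\ge e_{N-1}\ge c(1+c)^{N-2}\hat\mu_0\qquad(N\ge2).$$

Summing the increments of $e_k$ also gives

$$\|x^{(N)}-x^{(0)}\|\le C\sum_{k<N}t_k\hat\mu_k\le C(e_{N-1}+\hat\mu_{N-1})\le C\hat\mu_{N-1}.$$

Finally, $\chi_N\ge c\hat\mu_{N-1}^2$ by (4). The constants do not depend on $N$, so (13) holds for large $N$. □

### 6.3 Completing the escape

Once (13) holds, no further favourable directions are needed. To show this, we apply the length estimate of Łojasiewicz, in the discrete form of [1], to iterates that move away from a critical point.

**Lemma 8.** *There are a neighbourhood $U$ of $y$ and numbers $c_0,\pi_0>0$ such that, for every noncritical $x^{(0)}\in U$, with probability at least $\pi_0$ we have $\chi_k\ge c_0$ for some $k$.*

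*Proof:* Enlarge the constant of Lemma 7 so that

$$A\ge\frac{2\sqrt{2C_1}}{\beta\sqrt\sigma}+\sqrt{\frac2\beta}.$$

Apply Lemma 5 with $\varepsilon:=1/(4A^2)$, and let $2r$ be the radius of $U_\varepsilon$. Apply Lemma 7 with $R:=4C_\varepsilon$, taking $U$ inside the ball of radius $r$ about $y$. Put $c_0:=(r/A)^2$.

Suppose that (13) holds and that $\chi_k<c_0$ for all iterates. We claim that, for every $k\ge N$, the iterate $x^{(k)}$ exists and

$$\|x^{(k)}-x^{(0)}\|\le A\sqrt{\chi_k}. \tag{14}$$

This is true for $k=N$. If it holds for some $k\ge N$, then $x^{(k)}\in U_\varepsilon$, and Lemma 5 gives $\chi_k\le C_1\mu_k^2+\chi_k/4+\chi_k/4$. Thus

$$\mu_k^2\ge\frac{\chi_k}{2C_1}\ge\frac{\chi_N}{2C_1}>0, \tag{15}$$

and another step is made. With $\Delta:=\chi_{k+1}-\chi_k$, inequalities (4) and (15) yield

$$\ell_k(\sqrt{\chi_{k+1}}+\sqrt{\chi_k})\le2\sqrt{2C_1}\,\mu_k\ell_k+\ell_k\sqrt\Delta\le A\Delta.$$

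Hence $\ell_k\le A(\sqrt{\chi_{k+1}}-\sqrt{\chi_k})$, which proves (14) for $k+1$.

The sequence is therefore infinite and bounded. By Lemma 2, $\sum_kh_k=\infty$ almost surely. Then (4) and (15) give $\chi_k\to\infty$, a contradiction. □

## 7 Convergence of the randomized method

**Theorem 1.** *Let $F$ be twice continuously differentiable, and run Algorithm 1 from an arbitrary starting point. With probability one, either the algorithm stops at a Pareto critical point, or every accumulation point $y$ of $(x^{(k)})_k$ has the following properties.*

1. *The point $y$ is Pareto critical.*
2. *In the damped version, (2) holds if $\operatorname{rank}JF(y)=m-1$.*
3. *In the plain version, (2) holds if $\operatorname{rank}JF(y)=m-1$ and the multiplier satisfies $\lambda>0$.*

*With the uniform rule, almost surely no iterate $x^{(k)}$, $k\ge1$, is a strict saddle point, so that 1–3 also hold at a final iterate other than $x^{(0)}$. If $\{x\mid F(x)\le F(x^{(0)})\}$ is bounded, every infinite sequence of iterates has an accumulation point.*

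*Proof:* Call a point *forbidden* if it violates one of the assertions 1–3 that apply to the version in use. For every forbidden $y$ there are a bounded open neighbourhood $U$, a convex combination $\varphi$ of the $F_i$, and numbers $c_0,\pi_0>0$ with the following property: from every noncritical point of $U$, the algorithm eventually decreases $\varphi$ by at least $c_0$, with probability at least $\pi_0$.

For a forbidden strict saddle point, this is Lemma 8. For a noncritical $y$, take $\varphi:=F_1$ and a neighbourhood on which $\mu\ge\mu(y)/2$. By Lemma 2, one step with $\tau_k\ge1/2$ suffices.

We show that almost surely $U$ contains only finitely many iterates. Let $\Omega_j$ be the event that the sequence is infinite and $\varphi(x^{(j)})-\varphi(x^{(l)})<c_0$ for all $l\ge j$. Let $\mathcal F_k$ describe the run up to iterate $k$. By the Markov property and the monotonicity of $\varphi(x^{(k)})$,

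$$\operatorname{Prob}(\Omega_j\mid\mathcal F_k)\le1-\pi_0\quad\text{whenever }k\ge j\text{ and }x^{(k)}\in U.$$

By Lévy's zero–one law, the left-hand side tends to $1$ almost surely on $\Omega_j$. So on $\Omega_j$ there are almost surely only finitely many visits to $U$. On the other hand, if $U$ is visited infinitely often, then $\varphi(x^{(k)})$ is bounded below. It therefore converges, and some $\Omega_j$ occurs. Hence infinitely many visits have probability zero.

Countably many of the sets $U$ cover all forbidden points. This proves 1–3.

Next, let $y$ be a strict saddle point, with $g$ and $d$ as above. By Lemma 3, every Pareto critical $x$ near $y$ satisfies $d^\top g(x)=-d^\top V(g(x))=0$. Since $Hd\ne0$, this equation defines a continuously differentiable hypersurface near $y$. So the strict saddle points form a Lebesgue null set. With the uniform rule, each of the countably many candidates $x^{(k)}+2^{-j}v^{(k)}$ has a conditional density, and therefore avoids this set almost surely.

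The last statement follows from $F(x^{(k)})\le F(x^{(0)})$. □

*Remark 1.* For $m=1$, every critical point is regular and $\lambda=1$. In both versions, almost surely every accumulation point then has zero gradient and a positive semidefinite Hessian. For $m=2$, the rank assumption excludes only points at which both gradients vanish. In general, it requires $m\le n+1$.

**Corollary 1.** *In both versions the following holds almost surely. If an accumulation point $y$ is regular, has a multiplier $\lambda>0$, and the quadratic form in (2) is nondegenerate on $\ker JF(y)$, then $y$ is locally Pareto optimal and $x^{(k)}\to y$.*

*Proof:* By Theorem 1, $H$ is positive definite on $K=E$. Suppose that points $z_j\ne y$ with $F(z_j)\le F(y)$ tend to $y$. Any accumulation point $\xi$ of $(z_j-y)/\|z_j-y\|$ lies in $K$, and $\varphi(z_j)\le\varphi(y)$ gives $\xi^\top H\xi\le0$. This is impossible, so $y$ is locally Pareto optimal.

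All accumulation points have the same value of $F$, so the same argument shows that $y$ is isolated among them. Since $\ell_k\to0$ by (4), the whole sequence converges to $y$. □

## 8 Examples

### 8.1 A random starting point does not suffice

Let $m=1$ and $\beta=0.95$, and use the exact direction $-\nabla F$ in Step 4. Consider

$$F(s,u)=\frac{s^2}{20}-\frac{u^2}4+s^2u+as^4,$$

where $a$ is chosen below. The origin is a strict saddle point. We show that it attracts an open set of starting points.

Write $u=zs^2$, with $z$ bounded and $s>0$ small. A step with step length $t\le1$ leads to

$$s'=\Big(1-\frac t{10}+O(s^2)\Big)s,\qquad z'=\frac{(1+t/2)z-t}{(1-t/10)^2}+O(s^2).$$

The affine part of the second map has the fixed point $z_1=100/69$ for $t=1$, and $z_{1/2}=200/139$ for $t=1/2$. In the coordinate $\theta:=(z-z_{1/2})/(z_1-z_{1/2})$ we have, up to $O(s^2)$,

$$\theta'=1-\tfrac{50}{27}(1-\theta)\quad(t=1),\qquad\theta'=\tfrac{500}{361}\theta\quad(t=\tfrac12).$$

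Step 4 accepts $t$ if $F(x-t\nabla F(x))-F(x)+\beta t\|\nabla F(x)\|^2\le0$. The left-hand side is $t(t-1)s^2/2000+O(s^4)$, so $t=1/2$ is always acceptable. For $t=1$ it equals $s^4(\psi(z)+O(s^2))$, where

$$\psi(z)=-0.075z^2+0.215z-0.11+0.0561a.$$

The function $\psi$ is strictly decreasing for $z>43/30$, and $z_{1/2}>43/30$. Choose $a$ so that $\psi$ vanishes at $\theta=0.6$.

Let $0.2<\theta<0.9$ and $0<s<s_0$, with $s_0$ small. Then $t=1$ is used only if $\theta\ge0.58$, and $t=1/2$ only if $\theta\le0.62$. In both cases $\theta'\in[0.22,0.86]$ and $0<s'\le0.96s$. So this open region is invariant, and every sequence started in it converges to the saddle point.

A failure of random initialization by a different mechanism, for the projected gradient method, is given in [13].

### 8.2 The rank assumption and the kernel

Consider the two bicriteria problems

$$F(s,u)=(s^4-u^2+su,\ s^4-u^2-su)\qquad\text{and}\qquad F(s,u)=(s^4-su,\ s^4-su+u).$$

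At a point $(s,0)$ with $0<s<1/3$, the set $P$ is $\{4s^3\}\times[-s,s]$ in the first problem and $\{4s^3\}\times[-s,1-s]$ in the second. In both, the tilting rule returns $(p_1-4s^3,0)$ with $|p_1|\le4\delta s^3$. The iterates therefore stay on the positive $s$-axis and decrease. By assertion 1 of Theorem 1, they almost surely converge to the origin.

In the first problem $JF(0)=0$, and both objectives have negative curvature along the $u$-axis. Thus Theorem 1 is false without the rank assumption.

In the second problem the origin is regular with $\lambda=(1,0)$, and (2) holds. However, $d=(-1,-1)$ lies in $K$ and satisfies $d^\top Hd=-2$. Thus, when a multiplier vanishes, the kernel in (2) cannot be replaced by the cone $K$ in Theorem 1.

## 9 Final remarks

### 9.1 Variations of the sampling

Assertions 1–3 use the sampling rule only through (3). Damping is used only to follow the trajectory (8) when some multiplier vanishes, and we do not know whether it can be omitted there. The examples of Section 8.2 rely on the tilting rule, so the uniform rule may allow stronger conclusions.

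### 9.2 Extensions

Theorem 1 is asymptotic. It gives no bound on the number of iterations needed to satisfy (2) approximately, and convergence of the whole sequence is obtained only in the situation of Corollary 1. A second-order result for the feasible direction method of [5] is left open.
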